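# The Price of Shape in Order Smoothing: Hermite Policies and the Limits of Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that spreads the replenishment of each unit of demand over several periods makes its orders easier to forecast and its inventory more volatile. For linear policies in a two-tier supply chain with i.i.d. Gaussian demand and one-period lead times, Caldentey, Giloni, Hurvich, Talwai and Zhang showed that binomial weights are within a factor $1/\sqrt{\log 2}\approx1.201$ of the optimal cost. We determine how far this result can be improved, asymptotically, without using negative weights.

In the same setting, their factor is exactly the best possible for cascades of moving averages, exponential smoothers and two-period averages. It is not the best possible for nonnegative weights. We introduce *Hermite Smoothing*, an explicit invertible family that is within a factor $1.08$ of optimal for every cost weight and becomes optimal in the limit where the manufacturer's cost dominates.

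We then prove matching upper and lower bounds on the price of shape. If the root forecast error must be at most $e^{-\ell}$, the least inventory variance is known to be $\ell/2+O(1)$. As $\ell\to\infty$, requiring nonnegative or unimodal weights adds $\Theta(\ell^{1/3})$, and requiring log-concave weights or an increasing failure rate adds $(1+o(1))\sqrt{\ell/2}$. The resulting asymptotic cost ratios hold for all ARMA demand without unit roots.

*Key words:* inventory control; order smoothing; nonnegative impulse response; log-concavity; approximation guarantees.

## 1. Introduction

A smoothing policy is easiest to explain as a schedule: a fraction $\varphi_0$ of today's demand is ordered today, a fraction $\varphi_1$ tomorrow, and so on. This reading requires nonnegative weights. They also ensure that no order is larger than the largest past demand or smaller than the smallest.

When the manufacturer's forecasting cost is important, the known near-optimal policies have long oscillating tails of both signs. Caldentey et al. (2026), henceforth CGHTZ, propose Binomial Smoothing as a practical alternative. Its weights are nonnegative and bell-shaped, and under i.i.d. demand it loses at most about 20%. This raises the question we study: *how much of that loss is forced by the shape of the weights?*

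We answer it in three steps, all for i.i.d. demand. First, the loss cannot be reduced by composing the usual smoothing rules. Second, an explicit nonnegative family reduces the worst-case loss to 8%. Third, nonnegativity, unimodality and log-concavity are all free to first order, but each carries an unbounded second-order price in inventory variance. We find the order of this price for the first two and its exact leading constant for the third. We then extend the asymptotic results to correlated demand with a regular spectrum.

Section 2 discusses related work and Section 3 summarizes the results. Sections 4 and 5 give the model and tools, Sections 6 and 7 state the theorems, and Section 8 concludes. Proofs are in the Appendix.

## 2. Related Literature

**(a) Smoothing rules.** Balakrishnan et al. (2004) study moving averages and exponential smoothing. CGHTZ show that neither family has a finite approximation factor, and prove the guarantee for Binomial Smoothing. They also introduce a Modified Binomial family, whose advantage over those rules they assess numerically.

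**(b) Optimal policies with unrestricted weights.** Caldentey et al. (2025) find the optimal cost for i.i.d. demand and approach it with policies that converge to a filter with a singular inner factor. Talwai et al. (2026) give invertible ARMA approximations of that filter and relate inventory variance to group delay. Wen et al. (2026) find the exact frontiers for MA(1) and AR(1) demand. They also observe that nonnegative weights prevent the retailer from anticipating persistent demand. The obstruction found here is different, since it is present under i.i.d. demand.

**(c) Positivity and generating functions.** Liu (2011) studies frequency-domain restrictions on filters with nonnegative impulse response. Bergweiler and Eremenko (2015) characterize the limiting zero distributions of polynomials with positive coefficients. Their theorem suggested to us that positivity might be free to first order. Michelen and Sahasrabudhe (2019) apply potential theory to probability generating functions. Our cube-root lower bound uses the mechanism of Marcinkiewicz's (1939) theorem that a cumulant generating function cannot be a cubic polynomial. The Hermite weights come from Mehler's classical formula, and are known in quantum optics as photon-number distributions of squeezed states (Yuen 1976).

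**Summary of contributions and positioning.** Stream (a) evaluates particular nonnegative rules, and stream (b) optimizes without constraints on sign or shape. To our knowledge, the constrained frontiers below are new, as is a guarantee below $1/\sqrt{\log2}$ for nonnegative weights. Our constructions start from the exponential factor of Caldentey et al. (2025). The new task is to remove its oscillations as cheaply as possible.

## 3. An Overview of Main Results

Suppose demand is i.i.d. with unit variance and the manufacturer's root forecast error must be at most $e^{-\ell}$. The middle column below gives the least inventory variance as $\ell\to\infty$. The last column gives the best cost relative to the optimum as the weight $\kappa$ on the retailer's cost tends to zero. Here $\Lambda=\log(1/\kappa)$.

| Weights | Least inventory variance | Best cost ratio |
|---|---|---|
| Unrestricted (known) | $\ell/2+O(1)$ | $1$ |
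| Nonnegative, or unimodal | $\ell/2+\Theta(\ell^{1/3})$ | $1+\Theta(\Lambda^{-2/3})$ |
| Increasing failure rate, or log-concave | $\ell/2+(1+o(1))\sqrt{\ell/2}$ | $1+(1+o(1))/\sqrt{2\Lambda}$ |
| Cascades of standard rules | $\ell/(2\log2)+O(\sqrt\ell)$ | $1/\sqrt{\log2}+o(1)$ |

Thus the asymptotic loss of Binomial Smoothing is not due to its bell shape. It comes from building the policy out of standard smoothing stages.

## 4. A Two-Tier Supply Chain Model

We use the model of CGHTZ. Demand is $D_t=d+\sum_{n\ge0}\psi_n\epsilon_{t-n}$, where $\epsilon$ is standard Gaussian white noise and $\psi(z)=\sum\psi_nz^n$ is outer. The i.i.d. case is $\psi\equiv1$. The retailer orders $O_t=\sum_{n\ge0}\varphi_nD_{t-n}$, and its inventory follows $I_t=I_{t-1}+O_{t-1}-D_t$. The manufacturer forecasts the next order from the full order history.

Let $\mathbb D$ be the open unit disk and $m$ normalized Lebesgue measure on the unit circle $\mathbb T$. For $\varphi(z)=\sum\varphi_nz^n$, the inventory variance and root forecast error are
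$$
\sigma_{\rm I}^2=\int|\psi|^2\Big|\frac{1-z\varphi}{1-z}\Big|^2dm,\qquad
\sigma_{\rm M}=|\psi(0)|e^{-L(\varphi)},\qquad L(\varphi):=-\int\log|\varphi|\,dm .
$$
The admissible class $\mathcal A$ consists of real square-summable policies with $\varphi(1)=1$ and $\sigma_{\rm I}<\infty$. A policy is *invertible* if it is outer, and then $L(\varphi)=-\log|\varphi(0)|$.

Write $V(\varphi)$ for $\sigma_{\rm I}^2$ under i.i.d. demand. For a class $\mathcal S\subseteq\mathcal A$, define its frontier and its cost by
$$
V_{\mathcal S}(\ell)=\inf\{V(\varphi):\varphi\in\mathcal S,\ L(\varphi)\ge\ell\},\qquad
\mathcal C_{\mathcal S}(\kappa)=\inf_{\varphi\in\mathcal S}\{\kappa\sigma_{\rm I}+\sigma_{\rm M}\}.
$$
The optimal cost is $\mathcal C^*=\mathcal C_{\mathcal A}$.

A policy with nonnegative weights is the probability generating function of a *lag* $X$. Put $S_k=\mathbb P(X\ge k)$. We study the class $\mathrm P$ of admissible policies with nonnegative weights, and four subclasses.

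- $\mathrm U$: the weights are unimodal.
- $\mathrm{IFR}$: the sequence $S_k$ is log-concave. Equivalently, the share of outstanding demand that is replenished in a period does not decrease with its age.
- $\mathrm{LC}$: the weights satisfy $\varphi_n^2\ge\varphi_{n-1}\varphi_{n+1}$ and have no internal zeros.
- $\mathrm{CAS}$ (*cascades*): $X$ is an almost surely finite sum of countably many independent lags, each uniform on some $\{0,\dots,N\}$, geometric on $\{0,1,\dots\}$, Bernoulli, or Poisson.

Uniform lags are moving averages and geometric lags are exponential smoothers. The inclusions $\mathrm{CAS}\subseteq\mathrm{LC}\subseteq\mathrm U\cap\mathrm{IFR}$ are standard.

## 5. Preliminaries

### 5.1 The i.i.d. benchmark

Define
$$
V^*(\ell)=\begin{cases}1+(1-e^{-\ell})^2,&0\le\ell\le\log2,\\[2pt] \tfrac54+\tfrac12(\ell-\log2),&\ell\ge\log2.\end{cases}
$$
By Caldentey et al. (2025), as restated in Theorem 1 of CGHTZ, the optimal cost under i.i.d. demand is
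$$
\mathcal C^*(\kappa)=\kappa\sqrt{V^*(\ell_\kappa)}+e^{-\ell_\kappa}.\tag{1}
$$
For $\kappa\ge\sqrt5$, $e^{-\ell_\kappa}=1-(\kappa^2-1)^{-1/2}$. Otherwise $\ell_\kappa=\log2+\gamma_\kappa$, where $\gamma_\kappa>0$ solves $\kappa^2=(5+2\gamma)e^{-2\gamma}$.

**Lemma 1 (Inventory variance).**

(a) *If $\varphi\in\mathrm P$, then $V(\varphi)=\sum_{k\ge0}S_k^2$.*

(b) *If $\varphi(1)=1$ and $V(\varphi)<\infty$, the inner factor $\mathcal I$ of $\varphi$ has a finite angular derivative at $1$. With $\Delta=|\mathcal I'(1)|$,*
$$
V(\varphi)=1+\Delta+\int\frac{|\varphi|^2-1-2\log|\varphi|}{|1-z|^2}\,dm .
$$

(c) *If the policies $\varphi$ and $\tilde\varphi$ are analytic near $\overline{\mathbb D}$ and $|\tilde\varphi|\le1$ on $\mathbb T$, then $V(\varphi\tilde\varphi)\le V(\varphi)+\tilde\varphi'(1)$.*

Part (b) is the formula of Richter and Sundberg (1991) for the local Dirichlet integral of $z\varphi$ at $1$. The identity behind (c) also appears in Talwai et al. (2026).

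Our constructions use the factor
$$
E_{a,r}(z)=\exp\Big(a\,\frac{z-1}{1+rz}\Big),\qquad a\ge0,\quad0<r<1 .
$$
It is invertible, with $L(E_{a,r})=a$ and $E_{a,r}'(1)=a/(1+r)$. Moreover $|E_{a,r}|\le1$ on $\mathbb T$, because there $\operatorname{Re}[(z-1)(1+r\bar z)]=-(1-r)(1-\operatorname{Re}z)$.

### 5.2 Lower bounds

The next lemma shows that a nonnegative policy near the unrestricted frontier has an almost prescribed generating function near $z=1$.

**Lemma 2 (Rigidity).** *Let $\varphi\in\mathrm P$, $L=L(\varphi)$ and $R=V(\varphi)-L/2$. Then $R>0$, and for $0<s<1$,*
$$
1-2Rs-\sqrt{2Rs}\ \le\ e^{Ls}\,\varphi\Big(\frac{1-s}{1+s}\Big)\ \le\ 1 .
$$

The following lemma implies that a schedule with a light right tail must start late.

**Lemma 3 (Two tails).** *Let $\varphi\in\mathrm P$, $L=L(\varphi)$ and $K(t)=\log\mathbb Ee^{tX}$. If $\tau\ge0$, $K(\tau)<\infty$, $t>0$ and $\beta:=\tau+t\le1$, then*
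$$
K(\tau)-K(-t)\ \ge\ \Big(\frac\beta2-\frac{\beta^3}3\Big)\big(L+K(\tau)\big).
$$

## 6. Binomial and Hermite Smoothing Policies

### 6.1 Optimality among cascades

For $\ell\ge0$, write $\ell=q\log2+\ell'$ with $q\in\mathbb N_0$ and $0\le\ell'<\log2$. The Modified Binomial policy of CGHTZ is
$$
\varphi^{\rm MB}_\ell(z)=\Big(\frac{1+z}2\Big)^q\big(e^{-\ell'}+(1-e^{-\ell'})z\big).
$$
It is an invertible cascade with $L=\ell$. The Binomial class $\mathrm{BN}$ is the case $\ell'=0$.

**Theorem 1 (Cascades).** *The lag of every cascade $\varphi$ is stochastically at least as large as the lag of $\varphi^{\rm MB}_{L(\varphi)}$. Consequently, under i.i.d. demand, a Modified Binomial policy is optimal among cascades for every $\kappa>0$. Both $V_{\rm CAS}(\ell)$ and $V_{\rm BN}(\ell)$ equal $\ell/(2\log2)+O(\sqrt\ell)$ as $\ell\to\infty$, and under i.i.d. demand*
$$
\sup_{\kappa>0}\frac{\mathcal C_{\rm CAS}(\kappa)}{\mathcal C^*(\kappa)}=\frac1{\sqrt{\log2}} .
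$$

### 6.2 Hermite Smoothing

To do better, we combine a stage that has negative weights with a second stage that cancels them.

**Definition 1.** The class $\mathrm H$ of *Hermite Smoothing* policies consists of
$$
\varphi^{\rm H}_{a,r}(z)=\sqrt{\frac{1-r^2}{1-r^2z^2}}\;E_{a,r}(z),\qquad a\ge0,\quad0<r<1 .
$$

Mehler's formula for the Hermite polynomials $H_n$ states that, for real $x$ and $|w|<1$,
$$
\sum_{n\ge0}\frac{H_n(x)^2}{2^nn!}w^n=\frac1{\sqrt{1-w^2}}\exp\Big(\frac{2x^2w}{1+w}\Big).
$$
Taking $w=rz$ and $x^2=a(1+r)/(2r)$ shows that the weights are nonnegative:
$$
\varphi^{\rm H}_n=e^{-a}\sqrt{1-r^2}\;\frac{r^nH_n(x)^2}{2^nn!}.
$$

**Theorem 2 (Hermite Smoothing).** *Hermite policies are nonnegative and invertible. Under i.i.d. demand,*
$$
\mathcal C_{\rm H}(\kappa)\le\sqrt{1.16}\;\mathcal C^*(\kappa)<1.08\,\mathcal C^*(\kappa)\qquad\text{for all }\kappa>0 .
$$
*Moreover, $V_{\rm H}(\ell)=\ell/2+O(\sqrt\ell)$ as $\ell\to\infty$.*

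The proof gives explicit parameters for each $\kappa$. The improvement concerns the worst case and the limit $\kappa\downarrow0$. We do not claim that Hermite Smoothing beats Binomial Smoothing at moderate $\kappa$, where CGHTZ report ratios close to one.

## 7. The Price of Shape

### 7.1 IID demand

**Theorem 3 (Constrained frontiers).** *There are absolute constants $c,C>0$ such that, for all sufficiently large $\ell$:*

(a) $\displaystyle\ \frac\ell2+c\,\ell^{1/3}\le V_{\rm P}(\ell)\le V_{\rm U}(\ell)\le\frac\ell2+C\ell^{1/3}$;

(b) $\displaystyle\ \frac\ell2+\sqrt{\frac\ell2}-C\ell^{1/3}\log\ell\le V_{\rm IFR}(\ell)\le V_{\rm LC}(\ell)\le\frac\ell2+\sqrt{\frac\ell2}+C\ell^{1/3}$.

*Both upper bounds are achieved by invertible policies with finitely many nonzero weights.*

The lower bounds allow noninvertible policies and infinite horizons. In (a), a smaller excess would force the rescaled lag to have a cubic cumulant generating function in the limit, which is impossible.

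Part (b) reflects a trade-off between two costs. Suppose the schedule clears its tail at rate $\lambda$. It must then postpone its start by about $\ell\lambda/4$ periods, while the tail itself adds about $1/(2\lambda)$ to the inventory variance. The least possible sum is $\sqrt{\ell/2}$.

### 7.2 Weakly stationary demand

**Assumption 1.** The function $\psi$ is continuous and nonzero on $\overline{\mathbb D}$, and $\big||\psi(z)|^2-\psi(1)^2\big|\le C_\psi|1-z|^2$ on $\mathbb T$ for some constant $C_\psi$.

This holds for every ARMA demand whose two polynomials have no zeros in $\overline{\mathbb D}$, since its spectral density is smooth and even.

**Theorem 4 (Costs).** *Fix a demand satisfying Assumption 1 and let $\Lambda=\log(1/\kappa)$. As $\kappa\downarrow0$, we have $\mathcal C^*(\kappa)\sim|\psi(1)|\,\kappa\sqrt{\Lambda/2}$ and*
$$
\frac{\mathcal C_{\mathcal S}(\kappa)}{\mathcal C^*(\kappa)}=
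\begin{cases}
1+\Theta(\Lambda^{-2/3}),&\mathcal S=\mathrm P,\ \mathrm U,\\
1+(2\Lambda)^{-1/2}+O(\Lambda^{-2/3}\log\Lambda),&\mathcal S=\mathrm{IFR},\ \mathrm{LC},\\
1+O(\Lambda^{-1/2}),&\mathcal S=\mathrm H,\\
1/\sqrt{\log2}+O(\Lambda^{-1/2}),&\mathcal S=\mathrm{CAS},\ \mathrm{BN}.
\end{cases}
$$

For correlated demand, the guarantee of CGHTZ carries the extra factor $\sup_{\mathbb T}|\psi|/\inf_{\mathbb T}|\psi|$. Under Assumption 1, that factor disappears as $\kappa\downarrow0$.

## 8. Concluding Remarks

Under i.i.d. demand, Modified Binomial Smoothing is the best policy that standard smoothing stages can produce. Its asymptotic 20% loss can nevertheless be removed while keeping the weights nonnegative, log-concave and finite in number, and keeping the policy invertible.

We have not determined the constant in the $\ell^{1/3}$ term, or whether unimodality changes it. The best uniform factor for nonnegative policies under i.i.d. demand is also open. Our results place it strictly between $1$ and $1.08$.

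## References

Balakrishnan A, Geunes J, Pangburn M (2004) Coordinating supply chains by controlling upstream variability propagation. *Manufacturing Service Oper. Management* 6.

Bergweiler W, Eremenko A (2015) Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.* 40.

Caldentey R, Giloni A, Hurvich C, Zhang Y (2025) Information design and sharing in supply chains. *Math. Oper. Res.*

Caldentey R, Giloni A, Hurvich C, Talwai P, Zhang Y (2026) Binomial smoothing for inventory and information control in supply chains. arXiv:2606.10342.

Keilson J, Gerber H (1971) Some results for discrete unimodality. *J. Amer. Statist. Assoc.* 66.

Liu Y (2011) *Analysis and Design of Systems with a Non-negative Impulse Response.* PhD thesis, University of Notre Dame.

Marcinkiewicz J (1939) Sur une propriété de la loi de Gauss. *Math. Z.* 44.

Michelen M, Sahasrabudhe J (2019) Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

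Richter S, Sundberg C (1991) A formula for the local Dirichlet integral. *Michigan Math. J.* 38.

Talwai P, Caldentey R, Giloni A, Hurvich C, Simchi-Levi D, Zhang Y (2026) Designing information delays in supply chains. arXiv:2601.00265.

Wen CX, Hurvich CM, Zhang Y (2026) Replenishment timing and the value of information sharing. arXiv:2612.49223.

Yuen HP (1976) Two-photon coherent states of the radiation field. *Phys. Rev. A* 13.

## Appendix: Proofs

### Proof of Lemma 1

For (a), apply Parseval's identity to $(1-z\varphi)/(1-z)=\sum_kS_kz^k$. Part (b) is the cited formula.

For (c), write $|1-z\varphi|^2=2\operatorname{Re}(1-z\varphi)-(1-|\varphi|^2)$ on $\mathbb T$. Since $\int2\operatorname{Re}(1-z^n)|1-z|^{-2}dm=n$,
$$
V(\varphi)=1+\varphi'(1)-\int\frac{1-|\varphi|^2}{|1-z|^2}\,dm .
$$
Multiplying $\varphi$ by $\tilde\varphi$ adds $\tilde\varphi'(1)$ to the derivative and cannot decrease the integral. ∎

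### Proof of Lemma 2

At $e^{i\theta}$, put $v=-\log|\varphi|\ge0$, $\omega=e^{-2v}-1+2v$ and $y=\tan(\theta/2)$. Let $J=\frac14\int\omega y^{-2}dm$. We have $|1-e^{i\theta}|^{-2}=(1+y^{-2})/4$ and $\int\omega\,dm\ge2L-1$. Lemma 1(b) therefore gives
$$
R\ge\tfrac34+\Delta+J .
$$

The Poisson kernel at $z=(1-s)/(1+s)$ equals $s+k$, where $k=s(1-s^2)/(s^2+y^2)$. Hence
$$
e^{Ls}\varphi(z)=|\mathcal I(z)|\exp\Big(-\int kv\,dm\Big)\le1 .
$$

For $x\ge0$ we have $e^{-x}-1+x\ge x^2/(2+x)$, which gives $v\le\omega/2+\sqrt{\omega/2}$. Also $0\le k\le s/y^2$ and $\int k\,dm\le1$. By Cauchy–Schwarz,
$$
\int kv\,dm\le2Js+\sqrt{2Js}.
$$
Julia's lemma gives $(1-|\mathcal I(z)|)/(1+|\mathcal I(z)|)\le\Delta s$, so $|\mathcal I(z)|\ge1-2\Delta s$. Combining these estimates proves the lower bound. ∎

### Proof of Lemma 3

The function $f(w)=e^{-K(\tau)}\varphi(e^\tau w)$ is bounded by $1$ in $\mathbb D$. Its canonical factorization gives
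$$
-\log|f(w)|=P[\nu](w)+\sum_j\log\Big|\frac{1-\bar a_jw}{w-a_j}\Big|,
$$
where the $a_j$ are its zeros and $P[\nu]$ is the Poisson integral of a nonnegative measure. Put $\alpha_j=\min\{\tau,-\log|a_j|\}$. Then
$$
L+K(\tau)\le\nu(\mathbb T)+\sum_j\alpha_j .
$$
For $\tau>0$ this is an equality, obtained by averaging over $|w|=e^{-\tau}$. For $\tau=0$ it holds because $L$ is the mass of the absolutely continuous part of $\nu$.

Now take $w=e^{-\beta}$, where $-\log|f(w)|=K(\tau)-K(-t)$. Harnack's inequality gives $P[\nu](w)\ge\tanh(\beta/2)\,\nu(\mathbb T)$. Since $|a_j|\le e^{-\alpha_j}$, the $j$th summand is at least
$$
\log\frac{1+e^{-\alpha_j-\beta}}{e^{-\alpha_j}+e^{-\beta}}=\int_{(\beta-\alpha_j)/2}^{(\beta+\alpha_j)/2}\tanh x\,dx .
$$
The lemma follows from $\tanh x\ge x-\beta^3/3$ on $[0,\beta]$. ∎

### Proof of Theorem 1

Let $B_\ell$ be the lag of $\varphi^{\rm MB}_\ell$. Its law is continuous and stochastically increasing in $\ell$. We first show that, for independent summands,
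$$
B_x+B_y\ \ge_{\rm st}\ B_{x+y}.\tag{A1}
$$
After removing the binomial parts, we may assume $x,y\in[0,\log2]$. Fix $x+y$. The sum takes values in $\{0,1,2\}$ and equals $0$ with the fixed probability $e^{-x-y}$. It equals $2$ with probability $(1-e^{-x})(1-e^{-y})$, which is concave in $x$. This probability is therefore smallest when $x$ or $y$ lies in $\{0,\log2\}$. In that case the sum has the law of $B_{x+y}$, which proves (A1).

Call a policy *dominated* if its lag satisfies $X\ge_{\rm st}B_{L(\varphi)}$. Since $L$ is additive, (A1) shows that finite products of dominated policies are dominated. The same holds for convergent infinite products, by monotone convergence for $L$ and continuity of $B_\ell$. It remains to check the individual stages.

- A Bernoulli($p$) lag has $e^{-L}=\max\{p,1-p\}$. So $B_L$ is Bernoulli($\min\{p,1-p\}$), and the stage is dominated.
- For a geometric or Poisson lag, $\varphi^{1/n}$ is an invertible nonnegative policy whose lag vanishes with probability $e^{-L/n}$. It is dominated once $L/n\le\log2$. Hence $\varphi$ is dominated.
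- A uniform lag on $\{0,\dots,N\}$ has $e^{-L}=1/(N+1)$. With $q=\lfloor L/\log2\rfloor$, we have $B_L\le q+1$ and $\mathbb P(B_L=j)\ge\binom qje^{-L}\ge1/(N+1)$ for $0\le j\le q$. So this stage is dominated too.

By Lemma 1(a), $V$ is increasing in the stochastic order, which proves optimality among cascades. If $B'_\ell$ is an independent copy of $B_\ell$, the same lemma gives
$$
V(\varphi^{\rm MB}_\ell)=1+\mathbb EB_\ell-\tfrac12\mathbb E|B_\ell-B'_\ell|=\frac\ell{2\log2}+O(\sqrt\ell).
$$
This proves both frontier estimates.

Theorem 2 of CGHTZ states that $\mathcal C_{\rm BN}\le\mathcal C^*/\sqrt{\log2}$ for all $\kappa$ under i.i.d. demand. The matching limit follows from Theorem 4, whose proof uses only the frontier estimates. ∎

### Proof of Theorem 2

Each Hermite policy is analytic and zero-free near $\overline{\mathbb D}$, and hence invertible. Thus $L=a+g(r)$, where $g(r)=-\frac12\log(1-r^2)$.

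The lag of $\varphi^{\rm H}_{0,r}$ is $2Z$, where $\mathbb P(Z=j)=\sqrt{1-r^2}\binom{2j}j(r/2)^{2j}$. Consecutive probabilities have ratio at most $r^2$, so $T_j=\mathbb P(Z\ge j)$ satisfies $T_{j+1}\le r^2T_j$. For $\ell\ge g(r)$, take $a=\ell-g(r)$. Lemma 1(a) and (c) give
$$
V(\varphi^{\rm H}_{a,r})\le1+W(r)+\frac{\ell-g(r)}{1+r},\qquad W(r):=2\sum_{j\ge1}T_j^2\le\frac{2T_1^2}{1-r^4}.\tag{A2}
$$
Choosing $r=1-\ell^{-1/2}$ gives $V_{\rm H}(\ell)\le\ell/2+O(\sqrt\ell)$. Lemma 2 gives $V_{\rm H}(\ell)\ge\ell/2$.

By (1), it remains to find, for each $\ell>0$, a Hermite policy with $L=\ell$ and $V\le1.16\,V^*(\ell)$.

If $\ell\le g(0.7)$, take $a=0$ and $r\le0.7$ with $g(r)=\ell$. Then $T_1=1-e^{-\ell}<0.286$, and
$$
V\le1+2.64\,T_1^2\le1.16\,(1+T_1^2)=1.16\,V^*(\ell).
$$

For larger $\ell$, use $W(r)\le2\big(T_1^2+T_2^2+T_3^2/(1-r^4)\big)$ with the following values.

| $r$ | $T_1\le$ | $T_2\le$ | $T_3\le$ | $W\le$ | $g\ge$ | Bound from (A2) |
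|---|---|---|---|---|---|---|
| 0.7 | 0.286 | 0.111 | 0.047 | 0.195 | 0.336 | $1+\ell/1.7$ |
| 0.8 | 0.400 | 0.208 | 0.116 | 0.453 | 0.510 | $1.17+\ell/1.8$ |

The function $V^*$ is convex, so it lies above the line $\frac54+\frac12(\ell-\log2)$. Hence $1.16\,V^*(\ell)\ge1.047+0.58\,\ell$. The first row is below this line for $g(0.7)\le\ell\le5.5$, and the second is below it for $\ell\ge5.5$. ∎

### Proof of Theorem 3: lower bounds

Both bounds are increasing for large $\ell$. It therefore suffices to prove them with $\ell$ replaced by $L=L(\varphi)$, for all policies with $L$ large.

**Part (a).** If the bound fails, there is a sequence in $\mathrm P$ with $L\to\infty$ and $R=o(L^{1/3})$. Fix $t>0$, and put
$$
Y=\exp\big(-t(X-L/2)L^{-1/3}\big),\qquad x=t^3/24 .
$$
For $j=1,\dots,4$, apply Lemma 2 with $s=\tanh(jtL^{-1/3}/2)$. Since $Rs\to0$ and $Ls=jtL^{2/3}/2-j^3x+o(1)$, we obtain $\mathbb EY^j\to e^{j^3x}$. Thus $\mathbb E(Y-1)^k\to M_k$, where as $x\downarrow0$,
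$$
\begin{aligned}
M_2&=e^{8x}-2e^x+1=6x+O(x^2),\\
M_3&=e^{27x}-3e^{8x}+3e^x-1=6x+O(x^2),\\
M_4&=e^{64x}-4e^{27x}+6e^{8x}-4e^x+1=O(x^2).
\end{aligned}
$$
Cauchy–Schwarz requires $M_3^2\le M_2M_4$ for every $x>0$. This is false for small $x$.

**Part (b).** Let $\varphi\in\mathrm{IFR}$. We may assume $V(\varphi)\le L/2+\sqrt L$.

*Step 1: a left-tail estimate.* Lemma 3 with $\tau=0$ and $t\downarrow0$ gives $\mathbb EX\ge L/2$. By Jensen's inequality, $K(\tau)\ge\tau L/2$. For $t=L^{-1/3}$ and $0\le\tau\le t$ with $K(\tau)<\infty$, Lemma 3 then gives
$$
K(-t)\le K(\tau)-\frac{\tau L}2-t\Big(\frac L2+\frac{\tau L}4\Big)+4 .
$$
Since $\mathbb P(X<n)\le e^{tn+K(-t)}$, we obtain
$$
S_n\ge1-\frac1L\quad\text{whenever}\quad n\le\frac L2+\frac{\tau L}4-L^{1/3}\Big(4+\log L+K(\tau)-\frac{\tau L}2\Big).\tag{A3}
$$

*Step 2: the tail rate.* Let $n_0$ be the largest integer allowed by (A3) with $\tau=0$. Lemma 1(a) and the assumed bound on $V$ give $\sum_{k>n_0}S_k^2\le2\sqrt L$. Hence $S_{n_0+w}\le1/3$ for $w=\lceil18\sqrt L\rceil$. By log-concavity, $S_{n_0+jw}\le e^{-j}$ for all $j\ge1$.

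Let $n_1$ be the first index with $S_{n_1}\le1/L$. Then $n_0<n_1\le n_0+w\lceil\log L\rceil$. Put $\lambda=\log(S_{n_1-1}/S_{n_1})\in(0,\infty]$. The ratios $S_{k+1}/S_k$ are at least $e^{-\lambda}$ for $k<n_1$, and $S_{n_1+j}\le e^{-\lambda j}/L$ for $j\ge1$. In particular,
$$
\lambda\ge\frac{\log(L-1)}{n_1-n_0}\ge\frac1{20\sqrt L}.
$$

*Step 3: the start of the schedule.* Set $\tau=\min\{\lambda,4/\sqrt L\}-1/L$, which lies in $(0,t)$. Then
$$
e^{K(\tau)}\le e^{\tau n_1}\Big(1+\frac1L\sum_{j\ge0}e^{-j/L}\Big)\le3e^{\tau n_1},
$$
so $K(\tau)-\tau L/2=O(\log L)$. By (A3), $S_{n_2}\ge1-1/L$ for an integer
$$
n_2=\frac L2+\frac{\tau L}4-O(L^{1/3}\log L).
$$

*Step 4: the two costs.* If $\lambda\ge4/\sqrt L$, the bound $V\ge(1-2/L)n_2$ suffices. Otherwise, sum the inequality $S_k^2-S_{k+1}^2\le2\lambda S_k^2$ over $n_2\le k<n_1$. This gives
$$
V\ge\Big(1-\frac2L\Big)\Big(n_2+\frac1{2\lambda}\Big)\ge\frac L2+\frac{\lambda L}4+\frac1{2\lambda}-O(L^{1/3}\log L).
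$$
Finally, $\lambda L/4+1/(2\lambda)\ge\sqrt{L/2}$. ∎

### Proof of Theorem 3: upper bounds

We use two standard facts about nonnegative sequences: convolution with a log-concave sequence preserves both log-concavity and unimodality (Keilson and Gerber 1971). By truncation, both facts apply to initial segments of sequences indexed by $\mathbb N_0$.

For an integer $p$ and a real $b>1$, put $\gamma=b^3$, $s=(1-z)/(1+z)$ and
$$
\chi(z)=e^{-\gamma s}(1+bs)^{-p}=\sum_{n\ge0}\chi_nz^n,\qquad\xi_n=\frac{2n-\gamma}b .
$$
Let $N$ be the first index with $\xi_N\ge2p$. The next lemma shows that $\chi$ has a log-concave body and a very small tail.

**Lemma 4.** *Let $\eta>0$. There is an integer $p\ge10$ such that, for all sufficiently large $b$:*

(i) *$\chi_0,\dots,\chi_N$ is positive and log-concave;*

(ii) *$\sum_{n:\,0\le\xi_n<2p}\chi_n\ge1/2$;*

(iii) *$|\chi_n|\le\eta/(b\,\xi_n^4)$ for all $n\ge N$.*

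**Proof.** *Step 1: indices with $\xi_n\le0$.* The function $y=e^{-\gamma s}$ solves $(1+z)^2y'=2\gamma y$. Its coefficients therefore satisfy $c_0>0$, $c_1=2\gamma c_0$ and
$$
(n+1)c_{n+1}-nc_n=(2\gamma-4n)c_n+nc_n-(n-1)c_{n-1}.
$$
By induction, $nc_n$ is positive and increasing for $1\le n\le\gamma/2+1$. The ratios $\rho_n=c_{n+1}/c_n$ satisfy $\rho_0=2\gamma$ and
$$
\rho_n=\frac{2\gamma-2n}{n+1}-\frac{n-1}{n+1}\cdot\frac1{\rho_{n-1}} .
$$
A second induction shows that they decrease for $n\le\gamma/2$. The factor
$$
(1+bs)^{-1}=\frac{1+z}{(b+1)-(b-1)z}
$$
has log-concave coefficients. Hence $\chi_n$ is positive and log-concave on $0\le n\le\gamma/2$.

*Step 2: a scaling limit.* Substituting $u=bs$ in Cauchy's formula on $\mathbb T$ gives $\chi_n=(2/b)G_b(\xi_n)$, where
$$
G_b(\xi)=\frac1{2\pi i}\int_{i\mathbb R}\frac{e^{Q_\xi(u)}}{(1+u)^p}\,\frac{du}{1-u^2/b^2},\qquad
Q_\xi(u)=(b^3+b\xi)\operatorname{artanh}\frac ub-b^2u .
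$$
As $b\to\infty$, $Q_\xi(u)\to\xi u+u^3/3$ locally uniformly. On $i\mathbb R$ we have $|e^{Q_\xi}|=1$ and $|\partial_\xi Q_\xi|\le|u|$. By dominated convergence, for fixed $p\ge4$ the real function $G_b$ converges in $C^2$ on compact intervals to
$$
G(\xi)=\frac1{2\pi i}\int_{i\mathbb R}e^{\Phi(u)}du,\qquad\Phi(u)=\xi u+\frac{u^3}3-p\log(1+u).
$$

We shall move the path of integration to a contour $\Gamma_x$. For $x\ge0$, this is the line $\operatorname{Re}u=x$. For $-1<x<0$, it is the imaginary axis with $[-5i,5i]$ replaced by the other three sides of the rectangle with vertices $\pm5i$ and $x\pm5i$.

*Step 3: for large $p$, $G>0$ and $(\log G)''<0$ on $[-1,2p+1]$.* All estimates in this step are uniform for $\xi$ in this interval.

The derivative $\Phi'(u)=\xi+u^2-p/(1+u)$ is negative at $-2/3$ and positive at $p^{1/3}$. Choose a zero $u_0$ between these points, and put
$$
\varepsilon=\frac{1+u_0}{\sqrt p},\qquad A=\varepsilon^2\Phi''(u_0)=1+\frac{2u_0(1+u_0)^2}p\in\big[\tfrac12,9\big].
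$$
On the line $\operatorname{Re}u=u_0$ we have $\varepsilon^3|\Phi'''|\le18/\sqrt p$. Hence, for real $v$,
$$
\Phi(u_0+i\varepsilon v)-\Phi(u_0)=-Av^2/2+O(|v|^3/\sqrt p).
$$
On the part of $\Gamma_{u_0}$ that lies in this line,
$$
\big|e^{\Phi(u_0+i\varepsilon v)-\Phi(u_0)}\big|=e^{-u_0\varepsilon^2v^2}(1+v^2/p)^{-p/2}\le e^{25}(1+v^2/4)^{-2}.
$$

Define $J_j=\frac1{2\pi i}\int_{\Gamma_{u_0}}(u-u_0)^je^{\Phi(u)}du$ for $j=0,1,2$. If $u_0<0$, the part of the contour just considered covers $|v|\le5\sqrt p$, and the rest contributes $O(5^{-p})$. That contribution is negligible, because in this case $\varepsilon\ge1/(3\sqrt p)$ and $\Phi(u_0)\ge-4p/3-2$, while $e^{4/3}<5$. Dominated convergence now gives, as $p\to\infty$,
$$
J_j=\frac{\varepsilon^{j+1}e^{\Phi(u_0)}}{\sqrt{2\pi A}}\big(m_j+o(1)\big),\qquad(m_0,m_1,m_2)=(1,0,-1/A).
$$
By Cauchy's theorem, $G=J_0>0$ and $GG''-G'^2=J_0J_2-J_1^2<0$.

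Fix such a $p$. By Step 2, the same strict inequalities hold for $G_b$ when $b$ is large. If $b\ge4$, any three consecutive indices in $[0,N]$ all satisfy $\xi_n\le0$ or all satisfy $\xi_n\in[-1,2p+1]$. Together with Step 1, this proves (i).

*Step 4: the mass.* Substitute $u=iv/\sqrt p$ in the integral for $G$. Dominated convergence shows that $\sqrt p\,G(p+x\sqrt p)$ tends to the standard normal density as $p\to\infty$. Since $G>0$ on $[0,2p]$, Fatou's lemma gives $\int_0^{2p}G>3/4$ for large $p$. The sum in (ii) converges to this integral as $b\to\infty$.

*Step 5: the tail.* The operator $b^{-1}(2z\partial_z-\gamma)$ multiplies the $n$th coefficient of a power series by $\xi_n$. It maps $e^{-\gamma s}g(u)$ to $e^{-\gamma s}\mathcal Dg(u)$, where
$$
\mathcal Dg=-u^2g-(1-u^2/b^2)g' .
$$
In this step, $C$ denotes absolute constants. For $g=(1+u)^{-p}$ and $\operatorname{Re}u\ge-1/2$,
$$
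|\mathcal D^4g|\le Cp^4(1+|u|)^8|1+u|^{-p}.
$$
For $p\ge10$ and large $b$, Cauchy's formula and a deformation of the contour give
$$
\frac b2\,\xi_n^4\chi_n=\frac1{2\pi i}\int_{\Gamma_{-1/2}}e^{Q_{\xi_n}(u)}\,\mathcal D^4g(u)\,\frac{du}{1-u^2/b^2}.
$$
On this contour $\operatorname{Re}\operatorname{artanh}(u/b)\le0$. So, for $b$ large in terms of $p$ and all $n\ge N$,
$$
\operatorname{Re}Q_{\xi_n}(u)\le\operatorname{Re}Q_{2p}(u)\le2p\operatorname{Re}u+C .
$$
The last inequality is trivial on the imaginary axis, and follows from Step 2 on the rest of the contour. The side $\operatorname{Re}u=-1/2$ thus contributes at most $Cp^4(2/e)^p$, and the remainder at most $Cp^45^{-p}$. Taking $p$ large proves (iii). ∎

**Covering the tail.** Fix $p$ as in Lemma 4 with $\eta=1/120$, and let $b$ be large. Put
$$
\mu_j=(1+2j/b)^{-3},\qquad\mu(z)=\sum_{j\ge0}\mu_jz^j,\qquad f(z)=\chi(z)\mu(z)=\sum_{n\ge0}f_nz^n .
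$$
The differences $\delta_j=\mu_{j-1}-\mu_j$, $j\ge1$, sum to $1$. For $b\ge2$ they satisfy
$$
\frac6b\,(1+2j/b)^{-4}\le\delta_j\le\frac6b\,(2j/b)^{-4}.
$$
Fix $n\ge N$ and write $\xi=\xi_n\ge20$. We estimate the terms of
$$
f_{n-1}-f_n=\sum_{j<n}\chi_j\delta_{n-j}-\chi_n .
$$

- The terms with $j<N$ are positive. Those with $0\le\xi_j<2p$ have $\delta_{n-j}\ge6b^{-1}(1+\xi)^{-4}\ge2/(b\xi^4)$. By (ii), they total at least $1/(b\xi^4)$.
- By (iii), the terms with $j\ge N$ and $\xi_j\ge\xi/2$ total at most $16\eta/(b\xi^4)$ in absolute value.
- The terms with $j\ge N$ and $\xi_j<\xi/2$ have $\delta_{n-j}\le96/(b\xi^4)$. Since (iii) gives $\sum_{j\ge N}|\chi_j|\le\eta$, they total at most $96\eta/(b\xi^4)$ in absolute value.
- Finally, $|\chi_n|\le\eta/(b\xi^4)$.

Since $113\eta<1$, we conclude that
$$
f_{n-1}>f_n\qquad\text{for all }n\ge N.\tag{A4}
$$
The sequence $f_n$ is absolutely summable, so it tends to zero. By (i) and (A4), it is positive for every $n$.

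**The two policies.** For $0<r<1$, define
$$
\varphi^{\rm U}(z)=\frac{f(rz)}{f(r)},\qquad\varphi^{\rm LC}(z)=\frac{1-r}{1-rz}\,\varphi^{\rm U}(z).
$$
On $[0,N]$, the sequence $r^nf_n$ is the convolution of the log-concave sequence $r^n\chi_n$ with the decreasing sequence $r^n\mu_n$. It is therefore unimodal there, and it decreases afterward by (A4). So $\varphi^{\rm U}$ has unimodal weights.

The weights of $\varphi^{\rm LC}$ are proportional to $r^nF_n$, where $F_n=\sum_{j\le n}f_j$. On $[0,N]$, $F$ is the convolution of $\chi$ with the partial sums of $\mu$, which are positive and concave. Hence $F_n^2\ge F_{n-1}F_{n+1}$ for $n<N$. For $n\ge N$, (A4) gives the stronger inequality $2F_n\ge F_{n-1}+F_{n+1}$. So $\varphi^{\rm LC}$ has log-concave weights.

**Their performance.** The function $h(z)=(1+bs)^{-p}\mu(z)/\mu(1)$ is a probability generating function with mean $O(b)$. It has no zeros in $\mathbb D$, because $(1-z)\mu(z)=1-\sum_j\delta_jz^j$. A direct computation gives
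$$
\varphi^{\rm U}(z)=\frac{h(rz)}{h(r)}\,E_{a,r}(z),\qquad a=\frac{2rb^3}{1+r}.
$$
Both policies are therefore analytic and zero-free in $|z|<1/r$. They are invertible, and evaluation at $0$ shows that $L>a$. The factor $h(rz)/h(r)$ also has mean $O(b)$, since multiplying weights by $r^n$ and renormalizing cannot increase the mean.

Given large $\ell$ and $r\ge1/2$, choose $b$ so that $a=\ell$. Lemma 1(c) yields
$$
V(\varphi^{\rm U})\le1+\frac\ell{1+r}+O(\ell^{1/3}),\qquad
V(\varphi^{\rm LC})\le\frac1{1-r^2}+\frac\ell{1+r}+O(\ell^{1/3}).
$$
Take $r=1-1/\ell$ in the first bound and $r=1-\sqrt{2/\ell}$ in the second. These are the upper bounds in (a) and (b).

Finally, replace each policy by a long Taylor polynomial, normalized to equal $1$ at $z=1$. This preserves the shape of the weights. The polynomials converge uniformly near $\overline{\mathbb D}$, so they are eventually invertible with $L>\ell$, and their values of $V$ converge. ∎

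### Proof of Theorem 4

Costs are homogeneous in $\psi$, so assume $\psi(1)^2=1$. Define $V^\psi_{\mathcal S}$ like $V_{\mathcal S}$, using the inventory variance under $\psi$. Assumption 1 gives
$$
|\sigma_{\rm I}^2-V(\varphi)|\le C_\psi\int|1-z\varphi|^2dm\le4C_\psi\qquad\text{whenever }|\varphi|\le1\text{ on }\mathbb T .
$$
Hence $V^\psi_{\mathcal S}=V_{\mathcal S}+O(1)$ for each class in the theorem. Using $E_{\ell,r}$ with $r\uparrow1$ also gives $V^\psi_{\mathcal A}(\ell)\le\ell/2+O(1)$.

For the reverse inequality, take any $\varphi\in\mathcal A$ and put $x=|\varphi|$. Let $\vartheta=1-\inf_{\mathbb T}|\psi|^2\in[0,1)$. Then
$$
B(z):=\frac{(1-|\psi(z)|^2)^+}{|1-z|^2}\le\min\Big\{C_\psi,\frac\vartheta{|1-z|^2}\Big\}.
$$
Lemma 1(b) and the bound $|1-z\varphi|\le1+x$ give
$$
\sigma_{\rm I}^2-\frac{L(\varphi)}2\ge\int\Big[\frac{x^2-1-2\log x}{|1-z|^2}+\frac{\log x}2-B(z)(1+x)^2\Big]dm .
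$$
Choose $x_0\ge1$ such that $x^2-1-2\log x\ge\vartheta(1+x)^2$ for all $x\ge x_0$. The integrand is nonnegative where $x\ge x_0$. Elsewhere it is at least $-\frac14-C_\psi(1+x_0)^2$, because $|1-z|^2\le4$. Thus $V^\psi_{\mathcal A}(\ell)=\ell/2+O(1)$.

Put $\ell_\pm=\Lambda\pm\log\Lambda$. For $\mathcal S=\mathcal A$ and for each class in the theorem,
$$
\mathcal C_{\mathcal S}(\kappa)\le\kappa\sqrt{V^\psi_{\mathcal S}(\ell_+)}+\frac{|\psi(0)|\,\kappa}\Lambda=O(\kappa\sqrt\Lambda).
$$
A policy with $L<\ell_-$ costs at least $|\psi(0)|\kappa\Lambda$, so it can be ignored for small $\kappa$. Therefore
$$
V^\psi_{\mathcal S}(\ell_-)\le\big(\mathcal C_{\mathcal S}(\kappa)/\kappa\big)^2\le V^\psi_{\mathcal S}(\ell_+)+O(1).
$$
In particular, $(\mathcal C^*/\kappa)^2=\Lambda/2+O(\log\Lambda)$. Substituting the frontier estimates of Theorems 1–3, dividing, and taking square roots gives the four ratios. ∎
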